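\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Bertrand Oligopoly with Inactive Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study price competition among $N$ firms that sell substitutes at different constant marginal costs and can be priced out of the market. Demand is smooth and has finite choke prices, but need not be linear or symmetric. If marginal revenue increases with own price in every submarket, a Nash equilibrium exists, and for $N\ge3$ there is always an open set of costs with a continuum of equilibria.

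We then assume diagonal dominance and strategic complementarity in every submarket. Costs determine the set of active firms if any two goods with zero demand respond proportionally to the prices of the remaining goods. This condition is also necessary if demand is real analytic, or if prices and costs range over the whole line. When it holds, the equilibrium set is a point or is homeomorphic to a closed ball whose dimension is the number of active firms minus one, and we give an exact test for uniqueness. For exchangeable demand we select one equilibrium that varies continuously with costs. These results correct and extend a theorem of Ledvina and Sircar, and extend the linear theory of Cumbul and Vir\'ag.
\end{abstract}

\section{Introduction}
We consider a market in which a few firms post prices for goods that are imperfect substitutes. When costs differ enough, some firms sell nothing. Such a firm can still affect the outcome. An idle producer of an expensive fuel, for instance, limits what the producers of cheaper fuels can charge. We ask whether an equilibrium exists, whether costs determine which firms sell, and how many equilibria there are.

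Ledvina and Sircar \cite[Theorem 2.1]{LS} state that this game has exactly one Nash equilibrium when demand is exchangeable, that is, unchanged by relabeling the firms. They use that equilibrium as the building block of a differential game. The uniqueness claim is false. For linear demand with a common substitution parameter, Cumbul and Vir\'ag \cite{CV} show that several firms can share the burden of excluding a rival in a continuum of ways. They describe all undominated equilibria of that model and prove that the same firms are active in each. Limit pricing in the linear duopoly had been analyzed by Zanchettin \cite{Z}.

A second line of work extends demand formulas to prices at which some goods go unsold; see Shubik and Levitan \cite{SL}, Soon, Zhao and Zhang \cite{SZZ}, and Farahat and Perakis \cite{FP}. Federgruen and Hu \cite{FH1,FH2} prove existence, and stability of a distinguished equilibrium, for affine demand with asymmetric substitution and multiproduct firms. The theory of supermodular games \cite{MR,V} does not apply directly, because exit destroys supermodularity even for linear demand \cite{CV}.

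In this paper we assume neither linearity nor exchangeability. Theorem \ref{thm:exist} proves existence under a condition weaker than concavity of demand in own price. It also shows that uniqueness fails on an open set of costs for \emph{every} such demand system with $N\ge3$.

Our main result, Theorem \ref{thm:main}, requires more. It uses the diagonal dominance proposed in \cite{LS} together with two sign conditions: a common price rise lowers every demand, and best responses slope upward within each fixed submarket. In this class we identify a property of demand, \emph{proportional substitution}, under which all equilibria have the same active firms. We then determine the equilibrium set up to homeomorphism and decide when it is a point. The property holds for exchangeable demand, for demand with a single price index, and whenever $N\le3$. For real analytic demand it is also necessary. In particular, the invariance of the active set found in \cite{CV} fails for generic linear demand with four or more firms.

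Section \ref{sec:game} describes the game and proves existence. Section \ref{sec:set} contains the main theorem, a continuous selection for exchangeable demand, and two examples. Section \ref{sec:concl} concludes.

\section{Static Bertrand Game}\label{sec:game}
The firms are indexed by $I=\{1,\dots,N\}$. Prices and costs lie in $J$, which is either $[0,\infty)$ or $\R$. Inequalities between vectors, and the operations $\min$, $\wedge$ and $\vee$, are componentwise. A function on $J^S$, $S\subset I$, is applied to $x\in J^I$ by discarding the other coordinates.

\subsection{Systems of Demand}
Let $D^S$ be the demand formula that applies when only the firms in $S$ are present. It may take negative values. The following assumption is in force throughout.

\begin{assump}[Consistent Demand]\label{a:1}
For each nonempty $S\subset I$, the map $D^S:J^S\to\R^S$ is $C^2$, with $\partial_iD^S_i<0$ and $\partial_jD_i^S>0$ for $j\ne i$. For each $k\in S$ and $z\in J^{S\setminus k}$ there is a choke price $\hat p^S_k(z)$ in the interior of $J$ such that
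\[
D^S_k\big(z,\hat p_k^S(z)\big)=0,\qquad D_i^{S\setminus k}(z)=D_i^S\big(z,\hat p_k^S(z)\big)\quad(i\in S\setminus k).
\]
\end{assump}

This is the structure of \cite[Section 2.1]{LS} without exchangeability. We write $d=D^I$. By implicit differentiation, choke prices are $C^2$ and have positive partial derivatives. The next lemma and Proposition \ref{p:demand}(i) are versions of standard facts about complementarity problems \cite{T}.

\begin{lemma}\label{l:comp}
Let $x,y\in J^S$. Suppose that each $k\in S$ satisfies $x_k\le y_k$ or $D_k^S(x)\ge0\ge D_k^S(y)$. Then $x\le y$.
\end{lemma}
\begin{proof}
We use induction on $|S|$, and may assume that some $k$ satisfies the second alternative. Then $x_k\le\hat p_k^S(x_{-k})$ and $y_k\ge\hat p_k^S(y_{-k})$. Hence, for $l\neq k$,
\[
D_l^{S\setminus k}(x_{-k})\ge D_l^S(x),\qquad D_l^{S\setminus k}(y_{-k})\le D_l^S(y).
\]
So the hypothesis holds for $S\setminus k$, and $x_{-k}\le y_{-k}$. Since $\hat p_k^S$ is increasing, also $x_k\le y_k$.
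\end{proof}

Given $z\in J^S$, restore the missing firms one at a time at their choke prices. This defines a $C^2$ \emph{lift} $L^S(z)\in J^I$ which agrees with $z$ on $S$ and satisfies
\[
d_i(L^S(z))=D_i^S(z),\qquad d_k(L^S(z))=0,\qquad \partial_iL^S_k>0\qquad(i\in S,\ k\notin S).
\]
By Lemma \ref{l:comp}, if $d(x)$ vanishes outside $S$, then $x=L^S(x)$, and so $D_i^S(x)=d_i(x)$ for $i\in S$. In particular $\bar p=L^\emptyset$ is the only zero of $d$. It is an interior point of $J^I$.

\begin{prop}[Actual Demands]\label{p:demand}
Let $p\in J^I$.
\begin{enumerate}
\item There is a unique vector $e=e(p)\in J^I$ of effective prices with $e\le p$, $d(e)\ge0$ and $(p_k-e_k)d_k(e)=0$ for all $k$. It equals $\min_{S\subset I}L^S(p)$.
\item The actual demand $D(p)=d(e(p))$ satisfies
\begin{equation}\label{eq:min}
D_i(p)=\min_{S\ni i}\big(D_i^S(p)\big)^+ .
\end{equation}
If $D_i(p)>0$, the minimizers are the sets $S$ with $\{k:D_k(p)>0\}\subset S\subset\{k:e_k=p_k\}$.
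\item If $q\in J$ and $q<e_i(p)$, then $D_i(q,p_{-i})>0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Start with $S=I$, and delete a firm $k$ with $D_k^S(p)<0$ for as long as there is one. By Lemma \ref{l:comp}, each deletion lowers $L^S(p)$. The final lift therefore has the three properties. Conversely, any $e$ with these properties equals $L^{S_0}(p)$, where $S_0=\{k:e_k=p_k\}$. By Lemma \ref{l:comp} it lies below every $L^S(p)$.

(ii) Suppose $d_i(e)>0$ and $i\in S$. Then $e\le L^S(p)$, with equality in coordinate $i$. So $d_i(e)\le D_i^S(p)$, with equality exactly when $L^S(p)=e$. This gives the stated minimizers. If $d_i(e)=0$, then $S=S_0\cup i$ gives $D_i^S(p)\le D_i^S(e)=0$.

(iii) For each $S\ni i$ we have $L^S(e)\ge e$, with equality in coordinate $i$. Thus $D_i^S(q,p_{-i})>D_i^S(e)\ge d_i(e)\ge0$. Now apply \eqref{eq:min}.
\end{proof}

For exchangeable demand, the deletion procedure gives the actual demands of \cite{LS}. The map $e$ is nondecreasing, locally Lipschitz and bounded above by $\bar p$, and it fixes every $x$ with $d(x)\ge0$. By \eqref{eq:min}, $D_i$ is continuous, nonincreasing in $p_i$, nondecreasing in the other prices, and zero when $p_i\ge\bar p_i$.

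Define the slope and the marginal revenue of firm $i$ in submarket $S$ by
\[
b_i^S=-\partial_iD_i^S,\qquad m_i^S(p)=p_i-\frac{(D_i^S(p))^+}{b_i^S(p)} .
\]

\begin{lemma}[Kinks]\label{l:kink}
Suppose $d(x)$ vanishes outside $S$, and $i\in S\subsetneq S'$. Then $b_i^S(x)<b_i^{S'}(x)$. Hence $m_i^S(x)\le m_i^{S'}(x)$, strictly if $d_i(x)>0$.
\end{lemma}
\begin{proof}
It suffices to treat $S'=S\cup k$. Then $x_k=\hat p_k^{S'}(x_S)$, and the chain rule gives $b_i^{S'}-b_i^S=\partial_kD_i^{S'}\,\partial_i\hat p_k^{S'}>0$.
\end{proof}

We use two further assumptions, and always say which one is needed.

\begin{assump}[Increasing Marginal Revenue]\label{a:2}
For all $i\in S\subset I$, $m_i^S$ is strictly increasing in $p_i$.
\end{assump}

This holds if $D_i^S$ is concave, or only log-concave, in $p_i$ where it is positive. For a cost $s_i$, put $\Pi_i^S=(p_i-s_i)(D_i^S)^+$. Where $D_i^S>0$,
\begin{equation}\label{eq:foc}
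\partial_i\Pi_i^S=D_i^S-(p_i-s_i)b_i^S=b_i^S\,(s_i-m_i^S).
\end{equation}
Assumption \ref{a:2} therefore makes $\Pi_i^S$ quasiconcave in $p_i\in[s_i,\infty)$.

\begin{assump}[Dominance and Complementarity]\label{a:3}
For all $i$, $\sum_j\partial_jd_i<0$. For all $i\in S\subset I$, wherever $D_i^S>0$,
\[
\partial_jm_i^S\le0\quad(j\in S\setminus i),\qquad \sum_{j\in S}\partial_jm_i^S>0 .
\]
\end{assump}

Assumption \ref{a:3} implies Assumption \ref{a:2}. Where the first-order condition of firm $i$ holds, \eqref{eq:foc} gives $\partial_j\partial_i\Pi_i^S=-b_i^S\partial_jm_i^S$. The displayed inequalities thus express strategic complementarity and diagonal dominance in each smooth submarket. They do not make the actual game supermodular.

\begin{define}[Proportional Substitution]\label{d:P}
For $j\ne k$ let
\[
F_{jk}=\{x\in J^I: d(x)\ge0,\ d_j(x)=d_k(x)=0\}.
\]
Demand has \emph{proportional substitution} if, for all distinct $j,k,l,n\in I$,
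\begin{equation}\label{eq:P}
\partial_ld_j\,\partial_nd_k=\partial_nd_j\,\partial_ld_k\quad\text{on }F_{jk}.
\end{equation}
\end{define}

This local condition forces the choke prices of excluded goods to move together.

\begin{prop}\label{p:order}
Under proportional substitution, $y_j-x_j$ and $y_k-x_k$ have the same sign (positive, negative or zero) for all $x,y\in F_{jk}$.
\end{prop}
\begin{proof}
The proof is in Appendix \ref{app}.
\end{proof}

\subsection{Examples of Demand}\label{sec:ex}
Proportional substitution is vacuous for $N\le3$. It holds if $d_i(p)=f_i(p_i,H(p))$ for a common price index $H$. It also holds for exchangeable demand. Indeed, a point of $F_{jk}$ is the lift of its other coordinates, so it is fixed by exchanging $j$ and $k$, and there $\partial_ld_j=\partial_ld_k$ for $l\ne j,k$.

For a class satisfying Assumptions \ref{a:1} and \ref{a:3}, take
\[
d_i(p)=\varphi_i\Big(a_i-\sum_jR_{ij}p_j\Big).
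\]
Here $R$ has negative off-diagonal entries and positive row sums, and $a_i>0$ if $J=[0,\infty)$. Each $\varphi_i$ is $C^2$, has $\varphi_i(0)=0$ and $\varphi_i'>0$, and is log-concave on $(0,\infty)$. Removing firm $k$ replaces $R_{ij}$ by $R_{ij}-R_{ik}R_{kj}/R_{kk}$ and $a_i$ by $a_i-R_{ik}a_k/R_{kk}$, which preserves these properties. So $D_i^S=\varphi_i(\ell_i^S)$ with $\ell_i^S$ affine, and where $\ell_i^S>0$,
\[
m_i^S=p_i-(\varphi_i/\varphi_i')(\ell_i^S)/R_{ii}^S .
\]
Since $\varphi_i/\varphi_i'$ is nondecreasing, Assumption \ref{a:3} follows. In this class \eqref{eq:P} reads $R_{jl}R_{kn}=R_{jn}R_{kl}$. It holds in the linear models of \cite{LS,CV}. For $N\ge4$ it fails for generic $R$, and also for generic symmetric $R$.

\subsection{Nash Equilibrium}
Fix costs $s\in J^I$. Firm $i$ earns $\Pi_i(p)=(p_i-s_i)D_i(p)$. We use the equilibrium notion of \cite{LS}.

\begin{define}
A vector $p\ge s$ is a \emph{Nash equilibrium} if each $p_i$ maximizes $\Pi_i(\cdot,p_{-i})$ on $[s_i,\infty)$, and $p_i=s_i$ whenever $D_i(p)=0$. The set of equilibria is $E(s)$.
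\end{define}

It is easier to work with effective prices. For $x$ with $d(x)\ge0$, the \emph{active} firms and the \emph{boundary} firms are
\[
A(x)=\{i:d_i(x)>0\},\qquad B(x)=\{k\notin A(x):x_k=s_k\}.
\]
Call such an $x$ an \emph{equilibrium state} if, with $A=A(x)$ and $B=B(x)$,
\begin{equation}\label{eq:state}
x_k\le s_k\quad(k\notin A),\qquad m_i^{A}(x)\le s_i\le m_i^{A\cup B}(x)\quad(i\in A).
\end{equation}
Let $X(s)$ be the set of these states. Marginal revenue is below price for an active firm, so every $x\in X(s)$ satisfies
\begin{equation}\label{eq:AB}
A(x)=\{i:x_i>s_i\},\qquad A(x)\cup B(x)=\{i:x_i\ge s_i\}.
\end{equation}

\begin{prop}\label{p:char}
Under Assumption \ref{a:2}, $e$ is a homeomorphism from $E(s)$ onto $X(s)$, with inverse $x\mapsto x\vee s$.
\end{prop}
\begin{proof}
Let $p\ge s$ and $x=e(p)$, and suppose $p_k=s_k$ for $k\notin A=A(x)$. Then $p=x\vee s$ and $\{k:x_k=p_k\}=A\cup B$. An inactive firm cannot gain by raising its price.

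Let $i\in A$. If $p_i=s_i$, then a small price rise is profitable and \eqref{eq:state} fails, so suppose $p_i>s_i$. By Proposition \ref{p:demand}(ii), $\Pi_i=\min_{S\ni i}\Pi_i^S$ for own prices in $[s_i,\infty)$, and the minimizers at $p$ are the sets with $A\subset S\subset A\cup B$. By \eqref{eq:foc} and Lemma \ref{l:kink}, the left derivative of $\Pi_i$ in $p_i$ is $\partial_i\Pi_i^A$ and the right derivative is $\partial_i\Pi_i^{A\cup B}$. Optimality of $p_i$ therefore implies the two inequalities for $i$ in \eqref{eq:state}.

Conversely, suppose these inequalities hold. By \eqref{eq:foc} and Assumption \ref{a:2}, lowering $p_i$ does not increase $\Pi_i^A$, and raising it does not increase $\Pi_i^{A\cup B}$. Both functions bound $\Pi_i$ from above and agree with it at $p$. So $p_i$ is optimal.

Finally, if $x\in X(s)$, then $e(x\vee s)=x$ by \eqref{eq:AB} and Proposition \ref{p:demand}(i). The argument above then applies to $p=x\vee s$.
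\end{proof}

\begin{lemma}\label{l:closed}
Let $x^n\in X(s^n)$ all have active set $A'$ and boundary set $B'$, and let $(x^n,s^n)\to(x,s)$. Then $x\in X(s)$ and $A(x)\subset A'\subset A'\cup B'\subset A(x)\cup B(x)$.
\end{lemma}
\begin{proof}
In the limit $d(x)\ge0$. For $k\notin A'$ we have $d_k(x)=0$ and $x_k\le s_k$, with $x_k=s_k$ on $B'$. For $i\in A'$ we have $m_i^{A'}(x)\le s_i\le m_i^{A'\cup B'}(x)$. If $i\in A'\setminus A(x)$, both bounds equal $x_i$, so $i\in B(x)$. This proves the inclusions, and Lemma \ref{l:kink} then gives \eqref{eq:state}.
\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumptions \ref{a:1} and \ref{a:2}, $E(s)$ is nonempty and compact for every $s\in J^I$. If $N\ge3$, there is a nonempty open set of costs for which $E(s)$ contains a continuum.
\end{theorem}
\begin{proof}
Restrict firm $i$ to $[s_i,s_i\vee\bar p_i]$, since higher prices earn zero. Its profit is continuous. As a minimum of quasiconcave functions, it is quasiconcave in $p_i$. A game with compact convex strategy sets and such payoffs has a profile $p'$ of mutual best responses, by the Debreu--Glicksberg--Fan theorem \cite[Theorem 1.2]{FT}.

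Put $x=e(p')$. If firm $k$ is inactive, then $x_k\le s_k$, since otherwise a price in $(s_k,x_k)$ would be profitable by Proposition \ref{p:demand}(iii). Lower the price of each inactive firm to its cost. This leaves effective prices and profits unchanged, and does not raise the profit from any deviation. The result lies in $E(s)$.

Every equilibrium lies between $s$ and $s\vee\bar p$. Compactness follows from Proposition \ref{p:char} and Lemma \ref{l:closed}, after passing to subsequences with constant active and boundary sets.

For the last claim, note that $\nabla D^{S\setminus k}(\bar p)$ is the Schur complement of the nonzero entry $\partial_kD_k^S(\bar p)$ in $\nabla D^S(\bar p)$. By induction, $\nabla d(\bar p)$ is invertible. Since $m_i^S(\bar p)=\bar p_i$, the inverse function theorem gives:
\begin{quote}
$(*)$ Every sufficiently small vector is the demand $d(x)$ at an interior point $x$ where all $m_i^S(x)$ are interior to $J$.
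\end{quote}
Take such an $x$ with $d(x)=(\varepsilon,\dots,\varepsilon,0)$, $\varepsilon>0$, and let $A=I\setminus N$. Choose $s_N=x_N$ and $m_i^A(x)<s_i<m_i^I(x)$ for $i\in A$. The map $y\mapsto(d_N(y),y_N)$ is a submersion. So for every $s'$ near $s$, the solutions of $d_N(y)=0$, $y_N=s_N'$ near $x$ form a nonempty manifold of dimension $N-2$. All of them satisfy \eqref{eq:state} for $s'$.
\end{proof}

\section{The Set of Equilibria}\label{sec:set}
Assumptions \ref{a:1} and \ref{a:3} hold throughout this section.

\subsection{Comparison of Equilibria}
We adapt the usual dominant diagonal argument \cite{MR,V} so that it can cross kinks. Say that firm $i$ \emph{leads} from $x$ to $y$ in $J^S$ if $y_i-x_i=\max_{k\in S}(y_k-x_k)>0$.

\begin{lemma}\label{l:lead}
If $i$ leads from $x$ to $y$ in $J^S$, then $i$ leads from $L^S(x)$ to $L^S(y)$ in $J^I$. Moreover $D_i^S(y)<D_i^S(x)$ and $m_i^S(y)>m_i^S(x)$.
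\end{lemma}
\begin{proof}
Let $v=y-x$. If $S=I$, then $\nabla d_i\cdot v\le v_i\sum_j\partial_jd_i<0$, so $d_i$ falls. For general $S$, some firm leads from $L^S(x)$ to $L^S(y)$. Its demand falls strictly, so it belongs to $S$. Hence $i$ also leads between the lifts, and $D_i^S$ falls.

In particular $D_i^S$ decreases along the segment from $x$ to $y$. While it is positive, $\nabla m_i^S\cdot v\ge v_i\sum_j\partial_jm_i^S>0$. On the rest of the segment $m_i^S=p_i$, which also increases.
\end{proof}

Call a continuous map $M:J^S\to\R^S$ \emph{admissible} if it has two properties. First, $M_i(z)\le z_i$, with equality when $D_i^S(z)\le0$. Second, $M_i(z')>M_i(z)$ whenever $i$ leads from $z$ to $z'$. The map $m^S$ is an example.

\begin{lemma}\label{l:adm}
If $M$ is admissible, then $M(z')\le M(z)$ implies $z'\le z$. The equation $M(z)=s_S$ has exactly one solution, which lies in a compact box independent of $M$.
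\end{lemma}
\begin{proof}
If $z'\not\le z$, some firm leads from $z$ to $z'$. This gives the first claim and uniqueness. Take $t>0$ with $\bar p+t\one>s$, and consider the box $\prod_{i\in S}[s_i,\bar p_i+t]$. On its lower $i$th face, $M_i\le s_i$. On its upper $i$th face, $D_i^S(z)\le D_i^S(\bar p+t\one)<0$, so $M_i=z_i>s_i$. By the Poincar\'e--Miranda theorem, these signs imply that $M-s_S$ has a zero in the box.
\end{proof}

\begin{lemma}\label{l:key}
Let $x\in X(s)$.
\begin{enumerate}
\item If $S\supset A(x)\cup B(x)$, $d(y)\ge0$, and $m_i^S(y)\le s_i$ for all $i\in A(x)$, then $y\le x$.
\item If $y\in X(s)$ and $A(y)\supset A(x)\cup B(x)$, then $y=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Otherwise some $i$ leads from $x$ to $y$. Then $d_i(x)>d_i(y)\ge0$, so $i\in A(x)$. Lemmas \ref{l:lead} and \ref{l:kink} give the contradiction
\[
s_i\ge m_i^S(y)>m_i^S(x)\ge m_i^{A(x)\cup B(x)}(x)\ge s_i .
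\]
(ii) Part (i) with $S=A(y)$ gives $y\le x$. By \eqref{eq:AB},
\[
A(y)\cup B(y)\subset A(x)\cup B(x)\subset A(y)\subset A(x).
\]
So the roles of $x$ and $y$ can be exchanged, and $x\le y$.
\end{proof}

\subsection{Active Firms and Uniqueness}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:1} and \ref{a:3} hold.
\begin{enumerate}
\item Suppose demand has proportional substitution, and let $s\in J^I$. Then all equilibria have the same active set $A$ and the same boundary set $B$. An equilibrium $p$ is the only one if and only if
\begin{equation}\label{eq:test}
|A|\le1,\quad\text{or}\quad m_i^A(p)=s_i\ \text{ for all }i\in A,\quad\text{or}\quad m_i^{A\cup B}(p)=s_i\ \text{ for all }i\in A .
\end{equation}
Otherwise $E(s)$ is homeomorphic to a closed ball of dimension $|A|-1$.
\item Suppose demand does not have proportional substitution, and that $J=\R$ or $d$ is real analytic. Then for a nonempty open set of costs there are two equilibria with different active sets.
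\end{enumerate}
\end{theorem}

\begin{proof}
We work with states, by Proposition \ref{p:char}. An equilibrium and its state agree on $A\cup B$, so \eqref{eq:test} can be read at either. Steps 1--4 prove (i), and Step 5 proves (ii).

\medskip\noindent\emph{Step 1: the active set.}
Let $x,y\in X(s)$ and suppose $k\in A(y)\setminus A(x)$. By Lemma \ref{l:key}(ii), there is a firm $j\in(A(x)\cup B(x))\setminus A(y)$. Thus
\[
y_j\le s_j\le x_j,\qquad x_k\le s_k<y_k .
\]
Let $z(0)$ be $x\wedge y$ with its $k$th coordinate replaced by $y_k$, and put $z(t)=(1-t)z(0)+ty$ for $t\in[0,1]$. Then $z(t)\le y$, $z_j(t)=y_j$ and $z_k(t)=y_k$. By monotonicity of actual demand,
\[
D_j(z(t))\le D_j(y)=0,\qquad D_k(z(0))\le D_k(x)=0<D_k(z(1)).
\]
Let $t^*$ be the last $t$ with $D_k(z(t))=0$, and put $v=e(z(t^*))$. For $t>t^*$ firm $k$ is active, so $e_k(z(t))=y_k$. By continuity,
\[
v\in F_{jk},\qquad v_j\le s_j,\qquad v_k>s_k .
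\]
There is also a point $u\in F_{jk}$ with $u_j\ge s_j$ and $u_k\le s_k$. If $j\in B(x)$, take $u=x$. If $j\in A(x)$, repeat the construction with $(x,j)$ and $(y,k)$ exchanged. Now $v_k>u_k$ and $v_j\le u_j$, contrary to Proposition \ref{p:order}. Hence all states have the same active set $A$.

\medskip\noindent\emph{Step 2: the boundary set.}
A state with no boundary firms is the only state, by Lemma \ref{l:key}(ii). Suppose $j\in B(x)\setminus B(y)$, so that $y_j<x_j$. For every other $k\notin A$, Proposition \ref{p:order} gives $y_k<x_k\le s_k$. Then $B(y)=\emptyset$, so $x=y$, a contradiction. Hence the boundary set $B$ is common to all states.

If $B=\emptyset$, the state is unique and \eqref{eq:test} holds. The same is true if $A=\emptyset$, when the state is $\bar p$. Assume from now on that both sets are nonempty.

\medskip\noindent\emph{Step 3: equilibria as a level set.}
Fix $j\in B$ and a chain $A=S_0\subset\dots\subset S_r=A\cup B$ that adds one firm at a time. Let $\Lambda=[0,1]^A$. For $z\in J^A$ and $i\in A$, interpolate linearly between the values $m_i^{S_l}(L^A(z))$, placed at the points $l/r$. For $\lambda\in\Lambda$, let $M_i^\lambda(z)$ be the value of this interpolant at $\lambda_i$.

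By Lemma \ref{l:lead}, each $M^\lambda$ is admissible. By Lemma \ref{l:kink}, $M_i^\lambda(z)$ is nondecreasing in $\lambda_i$, and strictly increasing if $D_i^A(z)>0$.

Let $z(\lambda)$ solve $M^\lambda(z)=s_A$. By Lemma \ref{l:adm} it is unique and bounded. Its graph is closed, so it is continuous. If $\lambda\le\lambda'$, then $M^\lambda(z(\lambda'))\le s_A=M^\lambda(z(\lambda))$, so $z(\lambda')\le z(\lambda)$.

Call $\lambda$ \emph{regular} if $D_i^A(z(\lambda))>0$ for all $i\in A$. This is an open condition. If $\lambda$ is regular and $\lambda'\ne\lambda$, strict monotonicity of $M_i^\lambda$ in $\lambda_i$ shows that $z(\lambda')\ne z(\lambda)$. Put $g(\lambda)=L_j^A(z(\lambda))-s_j$. Since $L_j^A$ has positive partial derivatives, for regular $\lambda$ and $\lambda'\ne\lambda$ we have
\begin{equation}\label{eq:strict}
\lambda'\ge\lambda\ \Rightarrow\ g(\lambda')<g(\lambda),\qquad
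\lambda'\le\lambda\ \Rightarrow\ g(\lambda')>g(\lambda).
\end{equation}

Let $Z$ be the set of regular zeros of $g$. By \eqref{eq:state}, each $x\in X(s)$ determines a unique $\lambda(x)\in\Lambda$ with $M^{\lambda(x)}(x_A)=s_A$, and $\lambda(x)\in Z$. This map is continuous, because its graph is closed. It is injective, because $x=L^A(z(\lambda(x)))$.

To see that it is onto, take $\lambda\in Z$, put $x=L^A(z(\lambda))$, and fix $x^0\in X(s)$. Then $d(x)\ge0$, $A(x)=A$ and $x_j=s_j=x_j^0$. Proposition \ref{p:order} gives $x_k=x_k^0$ for all $k\notin A$. So $B(x)=B$ and \eqref{eq:state} holds. As $X(s)$ is compact, it is homeomorphic to $Z$.

\medskip\noindent\emph{Step 4: the shape of $Z$.}
The last two alternatives in \eqref{eq:test} say that $\lambda(x)=0$ or $\lambda(x)=\one$. If $Z$ contains $0$ or $\one$, it is a single point by \eqref{eq:strict}. Suppose it contains neither. Let
\[
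\mu(\lambda)=\max_i\lambda_i+\min_i\lambda_i,\qquad Y=\{y\in[0,\infty)^A:\mu(y)=1\}\subset\Lambda .
\]
Radial projection identifies $Y$ with the simplex of dimension $|A|-1$. For $y\in Y$, let $\gamma_y$ be the broken line from $0$ through $y$ to $\one$. Every $\lambda\in\Lambda\setminus\{0,\one\}$ lies on exactly one such line, namely the one with $y=\pi(\lambda)$, where
\[
\pi(\lambda)=\begin{cases}\lambda/\mu(\lambda),&\mu(\lambda)\le1,\\[2pt]
\one-(\one-\lambda)/(2-\mu(\lambda)),&\mu(\lambda)\ge1.\end{cases}
\]
The map $\pi$ is continuous. Each $\gamma_y$ is totally ordered, so $\pi$ is injective on $Z$ by \eqref{eq:strict}.

The set $\pi(Z)$ is nonempty and compact. It is also open in $Y$. Indeed, if $\lambda\in Z$ lies on $\gamma_y$, then along $\gamma_y$ the function $g$ is positive before $\lambda$ and negative after it. For $y'$ near $y$, it therefore has a zero on $\gamma_{y'}$ near $\lambda$, and this zero is regular. Since $Y$ is connected, $\pi:Z\to Y$ is a homeomorphism. Finally, $Y$ is a point exactly when $|A|=1$. This proves (i).

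\medskip\noindent\emph{Step 5: the converse.}
Suppose \eqref{eq:P} fails for the pair $j,k$, and let $T=I\setminus\{j,k\}$. Let $U$ be the set of interior points $z\in J^T$ such that, for all $i\in T$, $D_i^T(z)>0$ and $m_i^I(L^T(z))$ is interior to $J$. It is open, and nonempty by $(*)$.

The identity in \eqref{eq:P} must fail somewhere on $L^T(U)$. If $J=\R$, Lemma \ref{l:lead} gives $x_T-\varepsilon\one\in U$ for all $x\in F_{jk}$ and $\varepsilon>0$, so $L^T(U)$ is dense in $F_{jk}$. If $d$ is analytic, so is $L^T$, and an identity on $L^T(U)$ would extend to $L^T(J^T)\supset F_{jk}$.

Fix $x\in L^T(U)$ at which it fails. By Lemma \ref{l:kink} we can choose interior costs with $s_j=x_j$, $s_k=x_k$ and
\begin{equation}\label{eq:slack}
m_i^T(x)<m_i^{T\cup k}(x)<s_i<m_i^I(x),\qquad d_i(x)>0\qquad(i\in T).
\end{equation}
These inequalities persist for $(y,s')$ near $(x,s)$. Consider the $C^1$ maps
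\[
\Psi(y)=\big(d_j(y),\,d_k(y),\,y_j,\,y_k\big),\qquad
\Phi(y)=\Big(d_j(y),\,d_k(y),\,y_j,\,y_k-\frac{d_k(y)}{b_k^I(y)}\Big).
\]
The vectors $(\partial_ld_j(x))_{l\in T}$ and $(\partial_ld_k(x))_{l\in T}$ are independent, so $\nabla\Psi(x)$ has rank four. Since $d_k(x)=0$, $\nabla\Phi(x)$ differs from it by a row operation. Both maps therefore send neighborhoods of $x$ onto neighborhoods of $(0,0,s_j,s_k)$.

Fix a small $\varepsilon>0$. For every $s'$ near $s$, there are then points $y,y'$ near $x$ with
\[
\Psi(y)=(0,0,s_j',s_k'),\qquad\Phi(y')=(0,\varepsilon,s_j',s_k').
\]
By \eqref{eq:slack}, $y\in X(s')$, with active set $T$ and boundary set $\{j,k\}$. The point $y'$ has active set $T\cup k$ and boundary set $\{j\}$. It satisfies \eqref{eq:state} for $i\in T$ by \eqref{eq:slack}, and for $k$ because $m_k^{T\cup k}(y')\le m_k^I(y')=s_k'$. So $y'\in X(s')$ as well.
\end{proof}

With Theorem \ref{thm:exist}, this shows that under Assumption \ref{a:3} the equilibrium is unique for all costs if and only if $N\le2$. Indeed, for $N\le2$ either $|A|\le1$ or $B=\emptyset$.

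\subsection{Nash Equilibrium with Exchangeable Demand}
We now return to the exchangeable demand of \cite{LS}, to which Theorem \ref{thm:main}(i) applies. The equilibria called Types I and II there satisfy the second alternative in \eqref{eq:test}, so they are unique. In the remaining case we single out one equilibrium.

A state $x$ is the lift of $x_A$, so all inactive firms have the same effective price. For $i\in A\subset S$, the number $m_i^S(x)$ therefore depends on $S$ only through $n=|S|$. Denote it by $m_i^n(x)$, and interpolate linearly to define $m_i^\nu(x)$ for real $\nu\in[|A|,N]$.

\begin{define}
An equilibrium with state $x$ is \emph{balanced} if there is one number $\nu\in[\,|A|,|A|+|B|\,]$ with $m_i^\nu(x)=s_i$ for all $i\in A$.
\end{define}

All active firms then price as if the market held the same, possibly fractional, number of firms. The idea is analogous to the common multipliers of Rosen's normalized equilibria \cite{R}. Let $p^{(n)}$ be the unique solution of $m^S(p)=s_S$ for $S=\{1,\dots,n\}$, given by Lemma \ref{l:adm}.

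\begin{theorem}\label{thm:exch}
Let demand be exchangeable and satisfy Assumptions \ref{a:1} and \ref{a:3}.
\begin{enumerate}
\item Let $s_1\le\dots\le s_N$ and $s_{N+1}=\infty$. Call $n\in I$ viable if $s_n<s_{n+1}$ and $p_i^{(n)}>s_i$ for all $i\le n$. The active firms are $1,\dots,a$, where $a$ is the largest viable $n$, or $a=0$ if there is none.
\item For every $s\in J^I$ there is exactly one balanced equilibrium, and it is a continuous function of $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $x\in X(s)$. By exchangeability, $x_i\ge x_k$ implies $d_i(x)\le d_k(x)$ \cite[Proposition 2.1]{LS}. So $s_i<x_i<x_k\le s_k$ for $i\in A$ and $k\notin A$. Thus $A=\{1,\dots,a\}$ for some $a$, with $s_a<s_{a+1}$ if $a\ge1$. As inactive firms share one effective price, every boundary firm has cost $s_{a+1}$.

If $a\ge1$, then $m^A(x)\le s_A$ and Lemma \ref{l:adm} give $p^{(a)}\ge x_A>s_A$. So $a$ is viable. Suppose some $n>a$ is viable. Then $S=\{1,\dots,n\}$ contains $A\cup B$, and $y=L^S(p^{(n)})$ has $d(y)\ge0$. Lemma \ref{l:key}(i) gives $s_{a+1}<y_{a+1}\le x_{a+1}$, contrary to \eqref{eq:state}.

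(ii) If $A$ or $B$ is empty, the unique equilibrium is balanced. Otherwise, in the notation of the preceding proof, balanced equilibria correspond to the points of $Z$ on the diagonal of $\Lambda$. The diagonal is $\gamma_y$ for $y=\frac12\one$, and by Step 4 it meets $Z$ exactly once.

Let $s^n\to s$, with balanced states $x^n$ and numbers $\nu_n$. These are bounded, since $x^n=e(p^n)$ with $s^n\le p^n\le s^n\vee\bar p$. Consider any subsequence along which $x^n\to x$, $\nu_n\to\nu$, and the active and boundary sets are constant, say $A'$ and $B'$. By Lemma \ref{l:closed}, $x\in X(s)$ and $|A(x)|\le\nu\le|A(x)|+|B(x)|$. Compute $m_i^{\nu_n}(x^n)$ along a fixed chain from $A'$ to $A'\cup B'$ and pass to the limit. This gives $m_i^\nu(x)=s_i$ for $i\in A(x)$. So $x$ is the balanced state for $s$, which proves continuity.
\end{proof}

\subsection{Discussion of the Equilibrium Set}
Two linear markets from the class of Section \ref{sec:ex} illustrate Theorem \ref{thm:main}. The first is of the kind found in \cite{CV}. Take
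\[
N=3,\qquad d_i=75-3p_i+\sum_{j\ne i}p_j,\qquad s=(0,0,41).
\]
With $A=\{1,2\}$ and $B=\{3\}$ we have $p_1+p_2=48$. For $i\in A$, we have $d_i=164-4p_i$, $b_i^A=8/3$ and $b_i^I=3$. By \eqref{eq:state} and Theorem \ref{thm:main},
\[
E(s)=\big\{(t,\,48-t,\,41):164/7\le t\le172/7\big\}.
\]
The balanced equilibrium is $(24,24,41)$. The construction in \cite{LS} returns $(23.2,23.2,41)$, which is not an equilibrium. It uses the three-firm formula at prices where that formula gives firm 3 negative demand. Theorem \ref{thm:exch}(ii) also shows that the jump in the duopoly price reported in \cite[Section 2.4]{LS} does not occur.

Without proportional substitution, $E(s)$ can be disconnected. Take $s=(0,0,1300,1300)$ and
\[
d(p)=\begin{pmatrix}36235\\36235\\729\\729\end{pmatrix}
-\begin{pmatrix}20&-1&-15&-2\\-1&20&-2&-15\\-2&-5&10&-1\\-5&-2&-1&10\end{pmatrix}p .
\]
At $x=(1541,1618,1310,1298)$ we find $d(x)=(29279,27506,99,0)$. So $A=\{1,2,3\}$ and $B=\emptyset$. The slopes $b_i^A$ are $19$, $17$ and $9.9$, and $d_i(x)=b_i^A(x_i-s_i)$ for each $i\in A$. Hence $x\in X(s)$.

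Exchanging firm 1 with 2 and firm 3 with 4 leaves the market unchanged and gives a second state, with active set $\{1,2,4\}$. Both states are isolated, by Lemma \ref{l:key}(ii). The presence of firm 3 makes the demand of firm 1 more elastic, and the lower price of firm 1 then keeps firm 4 out. The same mechanism works with the labels exchanged.

\section{Conclusion}\label{sec:concl}
Existence in the Bertrand game with choke prices needs neither linear nor exchangeable demand, provided marginal revenue increases with own price. Under dominance and complementarity, proportional substitution ensures that costs determine who sells and that the equilibria form a point or a ball. For analytic demand in this class, it is exactly the condition under which costs always determine who sells.

We have treated pure strategies and single-product firms, and have not settled whether Theorem \ref{thm:main} survives without strategic complementarity. The differential game of \cite{LS} takes static equilibrium prices as a function of shadow costs, and Theorem \ref{thm:exch} supplies a continuous such function. We make no claim about the solvability of that game.

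\appendix
\section{Proof of Proposition \ref{p:order}}\label{app}
Let $T=I\setminus\{j,k\}$. If $T$ is empty, then $F_{jk}=\{\bar p\}$, so assume it is not. For $z\in J^T$ put $\rho(z)=e(z,\bar p_j,\bar p_k)$. By Proposition \ref{p:demand}, $\rho$ is a nondecreasing, locally Lipschitz map into $F_{jk}$, and $\rho(x_T)=x$ for $x\in F_{jk}$. Since the cross-price derivatives are positive and $d_j,d_k$ vanish on $F_{jk}$,
\begin{equation}\label{eq:app}
u,v\in F_{jk},\quad u\le v,\quad u\ne v\qquad\Longrightarrow\qquad u_j<v_j\ \text{ and }\ u_k<v_k .
\end{equation}
Fix $x,y\in F_{jk}$, let $z^0=x_T\wedge y_T$, and define
\[
G(\alpha,\beta)=\rho\big(z^0+\alpha(x_T-z^0)+\beta(y_T-z^0)\big),\qquad(\alpha,\beta)\in[0,1]^2 .
\]
This map is Lipschitz and nondecreasing, with $G(1,0)=x$ and $G(0,1)=y$.

Suppose first that $x_j=y_j$. For $\delta\in[-1,1]$, consider the segment $\beta-\alpha=\delta$ in the square. If $\delta\ge0$, one endpoint lies below $(0,1)$ and the other above it, in the componentwise order. If $\delta\le0$, the same holds with $(1,0)$. So the segment contains a point at which $G_j=x_j$. Choose one, and let $w(\delta)$ be the value of $G$ there.

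If the points chosen for $\delta$ and $\delta'$ are comparable, then $w(\delta)=w(\delta')$ by \eqref{eq:app}. If they are not, their $\ell^1$ distance is $|\delta-\delta'|$. Hence $w$ is a Lipschitz path in $F_{jk}$ from $x$ to $y$, with $w_j$ constant. Differentiating $d_j(w)=d_k(w)=0$ gives, almost everywhere,
\[
\nabla_Td_j\cdot\dot w_T+\partial_kd_j\,\dot w_k=0,\qquad
\nabla_Td_k\cdot\dot w_T+\partial_kd_k\,\dot w_k=0 .
\]
By \eqref{eq:P}, at each point of the path $\nabla_Td_k=\kappa\nabla_Td_j$ for some $\kappa>0$. Thus $(\partial_kd_k-\kappa\,\partial_kd_j)\dot w_k=0$. The bracket is negative, so $\dot w_k=0$ almost everywhere, and $x_k=y_k$.

Now suppose $x_j<y_j$. Since $G(1,1)\ge y$, some $x'=G(1,\beta)\ge x$ has $x'_j=y_j$. By the first case and \eqref{eq:app}, $y_k=x'_k>x_k$. The case $x_j>y_j$ is symmetric. \qed

\end{document}
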